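# Strict Local Minimizers of Non-Convex Constrained Problems in Smoothed Quasi-Polynomial Time, without a Regularity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for optimization with non-convex constraints usually assume a regularity condition that cannot be checked, and they deliver only an approximate KKT point. We show that after a small random perturbation, regularity can be proved rather than assumed. Consider any bounded problem with Lipschitz Hessians, $m$ inequality constraints and a known feasible point, and perturb its linear cost and its right-hand sides. With high probability, a hinge penalty method then converges linearly to an **exact strict local minimizer** with a full-rank active Jacobian, strict complementarity and a positive definite reduced Hessian. The cost of reaching distance $\epsilon$ is $N^{O(\log 2m)}+O(\log(1/\epsilon))$ gradient evaluations, or $N^{O(\log 2m)}\epsilon^{-2}$ samples when the functions are expectations. Here $N$ is polynomial in the problem size and in the inverse size of the perturbation. The running time obeys the same bounds up to a polynomial factor. The key device is to let the central path decide how many digits of each right-hand side the algorithm may read.

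## 1 Introduction

This paper studies the inequality constrained problem

$$\min_{x\in\mathbb R^d}\ F(x)-\langle v,x\rangle\quad\text{s.t.}\quad h_k(x)\le b_k,\quad k=1,\dots,m,\tag{1}$$

where $F$ and the $h_k$ are smooth, non-convex and possibly stochastic, and $(v,b)$ is a small perturbation. Such problems arise in fair learning and continual learning, where $b_k$ is a tolerance.

Yang et al. (2026) showed that a hinge penalty with a constant parameter finds a nearly $\epsilon$-KKT point of a weakly convex problem with $O(\epsilon^{-6})$ samples. They assume that subgradients of the constraint violation are bounded away from zero at every infeasible point, and argue that some condition of this kind is unavoidable. They also observe that second-order conditions can only be tested after the fact, with no recourse if the test fails. Later work improved the rate but kept both limitations (Table 1). This leads to a question: *can a penalty method that assumes no regularity find a true local minimizer, with an explicit bound on its cost?*

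**Table 1.** Sample complexity with stochastic constraints. The first four rows are worst-case bounds. The last holds with high probability over $(v,b)$.

| Reference | Functions | Regularity condition | Output | Samples |
|---|---|---|---|---|
| Yang et al. (2026) | weakly convex | at violating points | nearly $\epsilon$-KKT | $O(\epsilon^{-6})$ |
| Chen et al. (2025) | weakly convex | at violating points | nearly $\epsilon$-KKT | $\tilde O(\epsilon^{-5})$ |
| Tang et al. (2026) | smooth | MFCQ everywhere | $\epsilon$-KKT | $O(\epsilon^{-3})$ |
| Cui et al. (2026) | Lipschitz Hessians, equalities | uniform full rank | $\epsilon$-KKT | $O(\epsilon^{-3})$ |
| This paper | Lipschitz Hessians | none; feasible start | $\epsilon$-close to a strict local minimizer | $N^{O(\log 2m)}\epsilon^{-2}$ |

In the worst case the task is NP-hard (Ahmadi and Zhang, 2022). We give a positive answer in the smoothed sense of Spielman and Teng (2004). The perturbation is part of the input, and the algorithm must solve the instance it is given. The contributions are as follows.

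- We compute a strict local minimizer of (1) in smoothed quasi-polynomial time without a constraint qualification. The time is polynomial when $m$ is bounded.
- We prove that the full-rank condition holds at this minimizer with an inverse quasi-polynomial constant. The multipliers and the second-order constant have polynomial bounds.
- For stochastic problems we obtain the rate $\epsilon^{-2}$, which is optimal in $\epsilon$, for the distance to an exact KKT pair.

## 2 Related Work

Besides the papers in Table 1, Alacaoglu and Wright (2024) use a full-rank type condition and Liu and Xu (2025) use a uniform Slater condition. A feasible start alone suffices for $\epsilon$-KKT points (Lin et al., 2022), but the multipliers may diverge and no exact KKT point need lie nearby. The lower bounds of Arjevani et al. (2023) and Li and Pan (2026) concern worst-case instances whose dimension grows with $1/\epsilon$, so they do not conflict with our bound.

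Computing even a KKT point of a quadratic program is CLS-complete (Fearnley et al., 2024). In the other direction, Spingarn and Rockafellar (1979) proved that local minimizers of (1) are nondegenerate for almost every $(v,b)$ when the data are smooth enough. Their proof uses Sard's theorem, whose quantitative form (Yomdin, 1983) loses factors exponential in $d$. Smoothed analyses exist for factorized semidefinite programs (Bhojanapalli et al., 2018) and for convex and gradient-dominated problems (Cortild and Cartis, 2026).

Several of our tools have earlier sources:

- The hinge penalty and its Moreau envelope follow Yang et al. (2026).
- Sliding the tolerance is an algorithmic form of Clarke's (1976) theorem that almost every right-hand side is calm.
- Driving a linear tilt by Brownian motion recalls stochastic localization (Eldan, 2013).
- Beier and Vöcking (2006) read random coefficients digit by digit.
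- Lemma 4.1 adapts a standard inequality for central paths (see Vavasis and Ye, 1996).
- Lemma A.2 is a robust Kac–Rice estimate (see Azaïs and Wschebor, 2009).

## 3 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $B(z,R)$ for a closed ball. A matrix $W$ with $r$ rows has $r$ singular values, the square roots of the eigenvalues of $WW^\top$.

**Assumption 3.1.** For some $L,D\ge1$:

- (a) $F,h_1,\dots,h_m$ are $C^2$. Their absolute values, gradient norms, Hessian norms and Hessian Lipschitz constants are at most $L$.
- (b) $h_k(0)\le0$ for every $k$.
- (c) $\max_kh_k(x)\le1$ implies $\|x\|\le D$.

Part (a) is needed only on $B(0,D+2)$. Indeed, one can compose the functions with a smooth radial map that fixes $B(0,D+1)$ and sends its exterior into the surrounding unit shell. Bounded quadratically constrained quadratic programs are therefore covered.

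**Assumption 3.2.** For some $\sigma\in(0,1/4]$, the pair $(v,b)$ is uniform on $[-\sigma,\sigma]^d\times[0,\sigma]^m$.

Fix a failure probability $p\in(0,1)$ and put $N=dmLD/(\sigma p)$.

**Definition 3.3.** A KKT pair $(x^*,\lambda^*)$ of (1) with active set $A$ is *$(\delta,\gamma)$-nondegenerate* if:

- (i) the matrix with rows $\nabla h_k(x^*)$, $k\in A$, has all singular values at least $\delta$;
- (ii) $\lambda_k^*\ge\delta$ for $k\in A$, and $b_k-h_k(x^*)\ge\delta$ for $k\notin A$;
- (iii) $\nabla^2F(x^*)+\sum_k\lambda_k^*\nabla^2h_k(x^*)\succeq\gamma I$ on the null space of the matrix in (i).

Such an $x^*$ is a strict local minimizer. Any point within $\epsilon$ of it is a nearly $\epsilon$-KKT point in the sense of Yang et al. (2026).

We use standard facts about Moreau envelopes. If $\Phi$ is $\rho$-weakly convex, then $\Psi(z)=\min_x\{\Phi(x)+\rho\|x-z\|^2\}$ has a unique minimizer $x(z)$. The map $x(\cdot)$ is 2-Lipschitz, and $\nabla\Psi(z)=2\rho(z-x(z))$ is $2\rho$-Lipschitz.

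## 4 A Sliding Hinge Penalty and Its Theory

Let $h_0\equiv0$ and $h=(h_0,\dots,h_m)$. Fix $\beta\ge1$ and $\kappa>0$. A *parameter* is a pair $\omega=(a,c)\in\mathbb R^{m+1}\times\mathbb R_+^{m+1}$ with $\sum_kc_k\le\beta/2$. At time $t\in[0,1]$, put $a_0(t)=a_0$ and $a_k(t)=a_k+\kappa t$ for $k\ge1$. Define

$$\begin{aligned}\Phi(x;\omega,t)&=F(x)+\max\Big\{\langle y,h(x)-a(t)\rangle:\ y\ge c,\ \textstyle\sum_ky_k=\beta\Big\}\\&=F(x)+\beta\tau(x)-\textstyle\sum_kc_ks_k(x),\end{aligned}\tag{2}$$

where $\tau=\max_k(h_k-a_k(t))$ and $s_k=\tau-h_k+a_k(t)\ge0$.

For $c=0$ and $a_0=0$, this is the hinge penalty on the largest violation. The vector $c$ is an auxiliary perturbation that the algorithm introduces and later removes. The function $\Phi$ is non-increasing in $t$, and it is $\rho$-weakly convex and $\rho$-Lipschitz in $x$, with $\rho=2\beta L$. Let $\Psi(z;\omega,t)$ be its envelope, and let $\mathcal L(x,y)=F(x)+\langle y,h(x)\rangle$.

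For $\mu\ge0$, a *$\mu$-state* at $(z,\omega,t)$ is a tuple $(x,y,\lambda,s)$ with $\lambda=y-c\ge0$, $s\ge0$ and

$$\nabla_x\mathcal L(x,y)=2\rho(z-x),\quad \textstyle\sum_ky_k=\beta,\quad h(x)+s-a(t)\in\mathbb R\mathbf 1,\quad\lambda_ks_k=\mu\ \ \forall k.\tag{3}$$

These are the optimality conditions for maximizing the concave function

$$y\mapsto\min_x\big\{\mathcal L(x,y)-\langle y,a(t)\rangle+\rho\|x-z\|^2\big\}+\mu\textstyle\sum_k\log(y_k-c_k)\tag{4}$$

over the simplex in (2), so states exist. In a 0-state, $x=x(z)$ and $s=s(x)$.

The next lemma says that one point of the central path bounds all nearby multipliers and slacks. It needs no regularity of the constraints.

**Lemma 4.1.** *Let $\mu>0$, and let $(x^\circ,y^\circ,\lambda^\circ,s^\circ)$ be the $\mu$-state at $(z^\circ,\omega^\circ,t^\circ)$. Suppose that $\rho\|z-z^\circ\|^2\le\mu$ and that, for all $k$,*

$$|a_k(t)-a_k^\circ(t^\circ)|\le s_k^\circ/2,\qquad|c_k-c_k^\circ|\le\lambda_k^\circ/2.$$

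*Then every $\mu'$-state at $(z,\omega,t)$ with $\mu'\le\mu$ satisfies $\lambda\le M\lambda^\circ$ and $s\le Ms^\circ$, where $M=15m$.*

*Proof.* Add the weak convexity inequalities for $\mathcal L(\cdot,y)$ at $x$ and for $\mathcal L(\cdot,y^\circ)$ at $x^\circ$. By (3),

$$\langle y-y^\circ,h(x^\circ)-h(x)\rangle\ge2\rho\langle z-z^\circ,x^\circ-x\rangle+\rho\|x-x^\circ\|^2\ge-\rho\|z-z^\circ\|^2.$$

Put $u_k=\lambda_k/\lambda_k^\circ$, $w_k=s_k/s_k^\circ$, $\alpha_k=(a_k(t)-a_k^\circ(t^\circ))/s_k^\circ$ and $\chi_k=(c_k-c_k^\circ)/\lambda_k^\circ$. Since $y-y^\circ\perp\mathbf 1$, dividing by $\mu$ gives

$$\textstyle\sum_k(u_k-1+\chi_k)(1+\alpha_k-w_k)\le1.$$

We have $u_kw_k\le1$ and $|\alpha_k|,|\chi_k|\le1/2$, so each summand is at least $(u_k+w_k)/2-13/4$. Hence $\sum_k(u_k+w_k)\le2+\frac{13}2(m+1)\le15m$. ∎

### 4.1 Issue with a genericity argument

Perturbation does not restore the regularity condition. Take $h(x)=\sum_{i\le d}2^{-i}\sin^2x_i$. For every $b\in[0,1/4]$, this function has a critical point with value in $(b,b+2^{-d}]$. The condition therefore fails for every $b$, at a point whose violation is exponentially small. The algorithm has to be steered away from such points.

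### 4.2 Issue with a single scale

The following discussion motivates the algorithm and is not used in the proofs.

We plan to confine the iterate to a ball of radius $R$ before reading the last digits of $(v,b)$. The unread digits should then halve the number of degenerate directions, so that $O(\log m)$ rounds suffice.

Without regularity, changing $b$ by $R^2$ can move a minimizer by $R$. It therefore seems that $b$ must be read to precision $R^2$, although undecided constraints may have slack as large as $R$. The scale would then be squared in every round, which destroys a quasi-polynomial bound.

Lemma 4.1 avoids this loss. Take $\mu\approx R^2$, and leave $a_k$ unread at scale $s_k^\circ$ and $c_k$ unread at scale $\lambda_k^\circ$. The unread digits then barely affect the objective, yet they are large enough to decide constraint $k$. Each round costs only a polynomial factor.

## 5 Algorithms

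Let $\Lambda$ be the absolute constant fixed in Appendix B.3, and set

$$j_*=\Lambda(1+\lfloor\log_2(m+1)\rfloor),\quad J=14j_*,\quad q=\frac p{4J},\quad\kappa=\frac{q\sigma}{d+m},$$

$$\Gamma=2L+\sqrt d(D+1)+3,\quad R_0=\frac{12\Gamma}{\kappa q},\quad\beta=dR_0^2,\quad\gamma=\frac{q\kappa}{4R_0}.$$

Let $T=\lceil N^{C_0}\rceil$ for a sufficiently large absolute constant $C_0$. Put

$$R_j=R_0T^{-j/2},\qquad\mu_j=\rho R_j^2,\qquad\eta=R_J^3,\qquad\delta=T^{-2j_*}.$$

Algorithm 1 follows a moving tilt $(v_t)_{t\in[0,1]}$. We write $E(z;\omega,t)=\Psi(z;\omega,t)-\langle v_t,z\rangle$, and $\omega_{\mathcal B}$ for the center of an axis-parallel box $\mathcal B$ of parameters.

> **Algorithm 1.** Walk$(j,z,\mathcal B,[t_0,t_1])$
>
> 1. If $j=J$, draw $\omega$ uniformly from $\mathcal B$. Starting at $z$, run gradient descent with step $1/(2\rho)$ on $\Psi(\cdot;\omega,t_0)-\langle v_{t_1},\cdot\rangle$. Stop when the gradient norm is at most $\eta$, or when the path reaches distance $R_J/2$ from $z$, cutting the last step short. Return $\{z,\hat z\}$, where $\hat z$ is the endpoint.
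> 2. Otherwise, compute the $\mu_j$-state $(\lambda^\circ,s^\circ)$ at $(z,\omega_{\mathcal B},t_0)$.
> 3. Partition $\mathcal B$ into congruent boxes. Halve each side as few times as needed to make the $a_k$-side at most $T^{-2}s_k^\circ$ and the $c_k$-side at most $T^{-2}\lambda_k^\circ$. Choose one box $\mathcal B'$ uniformly.
> 4. Set $\mathcal P=\{z\}$ and $t^{(i)}=t_0+iT^{-j-1}$. For $i=1,\dots,T$, let $z'$ minimize $E(\cdot;\omega_{\mathcal B'},t^{(i-1)})$ over $\mathcal P$. If $\|z'-z\|<R_j/2$, add the output of Walk$(j+1,z',\mathcal B',[t^{(i-1)},t^{(i)}])$ to $\mathcal P$. Otherwise skip this call.
> 5. Return $\mathcal P$.

The possible calls form a $T$-ary tree of depth $J$. Algorithm 2 places the given instance at a random leaf.

> **Algorithm 2.** Input: $(v,b)$
>
> 1. Draw a leaf uniformly. Let $[\hat t_0,\hat t_1]$ be its interval and $\nu_0,\dots,\nu_J$ the path to it from the root. Draw $\alpha$ and $c$ uniformly from $[0,T^{-2}]^{m+1}$, and draw $g\sim N(0,\kappa^2\hat t_1I)$.
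> 2. Put $v_0=v-g$ and $b_k^0=b_k-\kappa\hat t_0-\alpha_k+\alpha_0$. Put $a=(0,b^0)+\alpha$ and $\omega=(a,c)$. Let $\mathcal B_0=((0,b^0),0)+[0,T^{-2}]^{2m+2}$.
> 3. Run Walk$(0,0,\mathcal B_0,[0,1])$ until $\nu_J$ returns its endpoint $\hat z$. Give up if $b^0\notin[0,\sigma]^m$ or if some $\nu_j$ is skipped. Make two changes to the run.
>    - Each $\nu_j$ with $j<J$ chooses the box containing $\omega$, and $\nu_J$ chooses $\omega$.
>    - When $\nu_j$ is called, at time $t_j$ with point $z_j$, put $x_j=z_j-v_{t_j}/(2\rho)$. From then on, generate $v_t$ as a Brownian bridge with variance rate $\kappa^2$, aimed at $v+\sum_kc_k\nabla h_k(x_j)$ at time $\hat t_1$.
> 4. With $x(\cdot)$ the proximal map at $(\omega,\hat t_0)$, start from $\hat z$ and iterate
> $$z\leftarrow x(z)+\frac1{2\rho}\Big(v+\sum\nolimits_kc_k\nabla h_k(x(z))\Big).$$

**Theorem 5.1.** *Suppose Assumptions 3.1 and 3.2 hold. Steps 1–3 of Algorithm 2 solve $N^{O(\log2m)}$ convex problems of the form (4). With probability at least $1-p$, the points $x(z)$ of Step 4 converge linearly, with factor $1-N^{-O(1)}$, to a strict local minimizer $x^*$ of (1). Its multiplier satisfies $\|\lambda^*\|_1\le N^{O(1)}$, and $(x^*,\lambda^*)$ is $(\delta/2,\gamma/2)$-nondegenerate, where*

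$$\delta=N^{-O(\log2m)},\qquad\gamma=N^{-O(1)}.$$

The proof is in Appendix B.

**Remark.** Near $x^*$, only active constraints can be violated, and their gradients remain linearly independent. The regularity condition of Yang et al. (2026) therefore holds in a neighborhood of $x^*$, with constant $N^{-O(\log2m)}$.

The convex problems need not be solved exactly. The next result is proved in Appendix C.

**Corollary 5.2.** *Let $0<\epsilon<1$. Under the same assumptions, with probability at least $1-p$ one can compute a pair within distance $\epsilon$ of a KKT pair as in Theorem 5.1, using either of the following:*

- *(a) $N^{O(\log2m)}+O(\log(1/\epsilon))$ exact evaluations of the functions and their gradients;*
- *(b) $N^{O(\log2m)}\epsilon^{-2}$ samples, provided that $B$ fresh samples estimate each value and gradient with mean squared error at most $L^2/B$.*

*The number of arithmetic operations exceeds these bounds by a factor of at most $N^{O(1)}$.*

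**Remark.** The exponent in (b) cannot be improved, because minimizing $\mathbb E(x-\xi)^2$ is mean estimation.

## 6 Applications in Machine Learning

Both applications of Yang et al. (2026) fit our setting if the model is smooth and a bound on the weight norm is included among the constraints.

**ROC fairness constraints.** A bound on the absolute difference of two smoothed group rates is a pair of smooth inequalities. A constant score function is feasible. Corollary 5.2 gives a strict local maximizer of the tilted AUC surrogate under slightly relaxed tolerances, however correlated the constraints for different thresholds are.

**Non-forgetting constraints.** The old model is feasible. Plug-in mini-batch estimates of a smooth compositional objective with bounded inner terms have mean squared error $O(1/B)$. Corollary 5.2(b) does not require unbiased estimates, so it covers the contrastive loss.

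## 7 Conclusion and Discussion

After a small perturbation, a smooth problem with inequality constraints can be solved to local optimality without a regularity condition, and at the parametric statistical rate.

The result has limits. It needs Lipschitz Hessians and a feasible start, so it does not cover general weakly convex functions or equality constraints. The method is recursive rather than single-loop, and its constants are far too large for practical use. We do not determine whether the factor $\log m$ in the exponent is necessary.

## References

- A. A. Ahmadi, J. Zhang (2022). On the complexity of finding a local minimizer of a quadratic function over a polytope. arXiv:2008.05558.
- A. Alacaoglu, S. J. Wright (2024). Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. *AISTATS*.
- Y. Arjevani et al. (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
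- J.-M. Azaïs, M. Wschebor (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.
- R. Beier, B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*
- S. Bhojanapalli, N. Boumal, P. Jain, P. Netrapalli (2018). Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. arXiv:1803.00186.
- X. Chen, B. Wang, M. Yang, Q. Lin, T. Yang (2025). Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. arXiv:2506.02504.
- F. H. Clarke (1976). A new approach to Lagrange multipliers. *Math. Oper. Res.*
- D. Cortild, C. Cartis (2026). From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.
- Y. Cui, Q. Shi, X. Wang, X. Xiao (2026). A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. arXiv:2606.28230.
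- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani (2024). The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738.
- J. Li, S. Pan (2026). Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.
- Q. Lin, R. Ma, Y. Xu (2022). Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. *Comput. Optim. Appl.*
- W. Liu, Y. Xu (2025). A SPIDER-type stochastic subgradient method for expectation-constrained nonconvex nonsmooth optimization. arXiv:2501.19214.
- D. A. Spielman, S.-H. Teng (2004). Smoothed analysis of algorithms. *J. ACM*.
- J. E. Spingarn, R. T. Rockafellar (1979). The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*
- L. Tang, X. Wang, L. Zhang (2026). Primal-dual Halpern-PAGE algorithm for constrained stochastic weakly convex optimization. arXiv:2606.25355.
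- S. A. Vavasis, Y. Ye (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*
- M. Yang, G. Li, Q. Hu, Q. Lin, T. Yang (2026). Single-loop algorithms for stochastic non-convex optimization with weakly-convex constraints. *TMLR*; arXiv:2504.15243.
- Y. Yomdin (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*

## A Technical Lemmas

The letter $P$ denotes a quantity $N^{O(1)}$ whose exponent does not depend on $C_0$. It may change from line to line. We take $C_0$ so large that $T$ exceeds each of the finitely many such quantities that occur.

The *region* of a called node is $B(z,R_j)\times\mathcal B\times[t_0,t_1]$. Its *central state* is the $\mu_j$-state at $(z,\omega_{\mathcal B},t_0)$. Since $R_{j+1}\le R_j/2$, regions are nested along the tree, and every point returned by a node lies in that node's ball.

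**Lemma A.1.** *A called node at level $j$ with central state $(\lambda^\circ,s^\circ)$ has the following properties.*

- *(a) $2R_j^2\le s_k^\circ\le P$ and $R_j^2/T\le\lambda_k^\circ\le\beta$.*
- *(b) The $a_k$-side of $\mathcal B$ lies between $T^{-3}s_k^\circ$ and $(P/T)s_k^\circ$. The same holds for the $c_k$-side with $\lambda_k^\circ$.*
- *(c) Every $\mu'$-state in the region with $\mu'\le\mu_j$ has $\lambda\le M\lambda^\circ$ and $s\le Ms^\circ$.*
- *(d) For $z',z''$ in the ball and $t',t''$ in the interval, $\Psi(z';\omega,t')-\Psi(z'';\omega,t'')$ varies by at most $\zeta T^{-j}$ over $\omega\in\mathcal B$, where $\zeta=P/T$.*

*Proof.* (a) We have $\lambda_k^\circ\le\beta$, which gives $s_k^\circ\ge\mu_j/\beta\ge2R_j^2$. Some $\lambda_i^\circ$ is at least $\beta/(2m+2)$, and $|s_k^\circ-s_i^\circ|\le2L+1$. Hence $s_k^\circ\le P$ and $\lambda_k^\circ\ge\mu_j/P$.

(b), (c) The upper bounds in (b), together with $\kappa T^{-j}\le s_k^\circ/4$, imply (c) by Lemma 4.1. At the root they follow from (a). For any other node, (c) for its parent gives $\lambda^\circ\le M\lambda^{\rm par}$, so $s_k^\circ\ge s_k^{\rm par}/(MT)$. Its $a_k$-side is thus at most $T^{-2}s_k^{\rm par}\le(M/T)s_k^\circ$.

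For the lower bound, a side that was never halved equals $T^{-2}\ge T^{-3}s_k^\circ$. Otherwise it was last halved at some ancestor. It then exceeds $T^{-2}s_k^{\rm anc}/2\ge T^{-2}s_k^\circ/(2M)$, by (c) for that ancestor. The $c_k$-sides are symmetric.

(d) Change one coordinate of $\omega$ by $\Delta$, and compare the saddle points before and after.

- If the coordinate is $c_k$, then $\Psi$ changes by $-\Delta$ times a number between the two values of $s_k$.
- If it is $a_k$, then $\Psi$ changes by $-c_k\Delta$, minus $\Delta$ times a number between the two values of $\lambda_k$.

The term $c_k\Delta$ cancels in the difference. By (b) and (c), each of the $2m+2$ coordinates contributes at most $M(P/T)\mu_j$. ∎

The next lemma counts approximate KKT pairs of an equality constrained problem in a small ball. The bound is exponential only in the number of nearly dependent constraints, not in the dimension.

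**Lemma A.2.** *There is an absolute integer $C$ with the following property. Let*

$$K\ge\max\{C,d,r\},\quad R\le K^{-15},\quad\theta\le K^{-6},\quad\varrho\le\theta K^{-20},\quad\eta\le R\varrho^2.$$

*Let $\phi:\mathbb R^d\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R^r$. Suppose the Hessians of $\phi$ and of $\langle e,g\rangle$, for all unit vectors $e$, have norm and Lipschitz constant at most $K$. Suppose at most $n$ singular values of $\nabla g(\bar x)$ are at most $K^{15}R$.*

*Let $v\sim N(\bar v,\varsigma^2I)$ with $\varsigma\ge R/K$. Let $b$ be independent of $v$ and uniform on a box with sides at least $R^2/K$. If $\|v-\bar v\|>R$, let $Z_{n'}$ be empty. Otherwise let $Z_{n'}$ consist of the pairs $(x,y)$ such that*

$$\|x-\bar x\|\le R,\quad\|y\|\le K,\quad g(x)=b,\quad\|\nabla\phi(x)+\nabla g(x)^\top y-v\|\le\eta,$$

*and $\nabla g(x)$ has at least $n'$ singular values that are at most $\theta R$. Then $Z_{n'}$ is covered by $\mathcal N_{n'}$ balls of radius $2\varrho$, where*

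$$\mathbb E\,\mathcal N_{n'}\le K^{C(n+1)}(K^7\theta)^{n'}.$$

*Proof.* **Step 1: separate the small singular values.** Take $\bar x=0$, and let $n$ be the exact number of small singular values. After orthogonal changes of coordinates, write $x=(x_1,x_2)$ and $g=(g_1,g_2)$, with

$$\nabla g_1(0)=(\Sigma,0),\quad\Sigma\succeq K^{15}RI,\qquad\nabla g_2(0)=(0,B),\quad\|B\|\le K^{15}R.$$

Here $g_2$ has $n$ components.

Enlarge the box about its center by the factor $1+1/K$. This multiplies its volume by at most 3 and adds a margin of at least $R^2/(2K^2)$. To a uniform point of the larger box, add an independent uniform point of the cube $[0,R^2/(2K^3)]^n$ in the $g_2$-coordinates. The density of the sum is at least one third of the density of $b$.

At the cost of a factor 3, we may therefore assume that $b_1$ is fixed and that $b_2/R^2$ has density at most $(2K^3)^n$. We may also assume that $Z_0$ is nonempty for some $(v,b_2)$.

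**Step 2: rescale.** Put $x=R\xi$. The map $(R\Sigma)^{-1}(g_1(R\xi)-g_1(0))-\xi_1$ vanishes to first order at 0, and its second derivative is at most $K^{-14}$. By the contraction principle, for $\|\xi_2\|\le2$ the equation $g_1=b_1$ has a unique solution $\xi_1=\chi(\xi_2)$ in $B(0,3)$. Moreover $\|D\chi\|\le K^{-13}$, and $D\chi$ is 1-Lipschitz.

Write $y_1=y_1^0+R\Sigma^{-1}\psi$, where $\Sigma y_1^0=\bar v_1-\nabla_1\phi(0)$. On $Z_0$, the first block of the gradient condition gives $\|\psi\|\le K^2+K+2$. Hence $\|y_1^0\|\le2K$.

Use the variables $u=(\xi_2,\psi)\in\mathbb R^d$ and $w=(u,y_2)$ on the convex set

$$U=\{\|\xi_2\|\le2,\ \|\psi\|\le K^3,\ \|y_2\|\le K+1\}.$$

The map $w\mapsto(x,y)$ is 1-Lipschitz, and points of $Z_0$ lie at distance at least 1 from $\partial U$. Define

$$\Theta(w)=\Big(\frac{\nabla\phi(x)+\nabla g(x)^\top y-\bar v}R,\ \frac{g_2(x)}{R^2}\Big),\qquad\hat\Theta=\Big(\frac{v-\bar v}R,\ \frac{b_2}{R^2}\Big).$$

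Then $\|\Theta-\hat\Theta\|\le\varrho^2$ on $Z_0$. With $H=\nabla^2(\phi+\langle y,g\rangle)$ and $X=\binom{D\chi}I$, the nonzero blocks of $D\Theta$ are

$$\partial_{\xi_2}\Theta_1=HX,\quad\partial_\psi\Theta_1=\nabla g_1^\top\Sigma^{-1},\quad\partial_{y_2}\Theta_1=\nabla g_2^\top/R,\quad\partial_{\xi_2}\Theta_2=\nabla g_2X/R.$$

On $U$ we have $\|x\|\le4R$, $\|H\|\le5K^2$ and $\|y_1-y_1^0\|\le K^{-12}$. Put $\epsilon_0=K^{-6}$. These formulas give three facts.

- $D\Theta$ has norm and Lipschitz constant at most $K^{16}$.
- For fixed $y_2$, the block $\partial_u\Theta_1$ is within $K^{-10}$ of a constant matrix $A=A(y_2)$. So $\Theta_1$ is within $\epsilon_0$ of an affine map $Au+a$.
- On $Z_{n'}$, the matrix $D\Theta$ has $n'$ singular values that are at most $\theta$. Indeed, a change $\dot y$ with $x$ fixed has $\|\dot w\|\ge\|\dot y\|$, and its image is $(\nabla g^\top\dot y/R,0)$.

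**Step 3: count by volume.** Let $Q=(D\Theta\,D\Theta^\top+\theta^2I)^{1/2}$. If $w$ is within $\varrho$ of $Z_{n'}$, Taylor expansion at $w$ gives

$$\|Q(w)^{-1}(\Theta(w)-\hat\Theta)\|\le\varrho+2K^{16}\varrho^2/\theta\le\Big(1+\frac1{d+n}\Big)\varrho.\tag{5}$$

Such a $w$ also lies in the deterministic set $U'\subset U$ on which $\|\Theta_1\|\le2$ and $D\Theta$ has $n'$ singular values that are at most $2\theta$.

A maximal $2\varrho$-separated subset of $Z_{n'}$ gives the required cover, and its $\varrho$-balls are disjoint. Its size is therefore at most the volume of $\{w\in U':(5)\text{ holds}\}$ divided by the volume of a $\varrho$-ball.

For fixed $w$, condition (5) confines $\hat\Theta$ to an ellipsoid of radius at most $\epsilon_0$. The volume of this ellipsoid is at most $3\det Q(w)$ times that of a $\varrho$-ball. On it, the density of $\hat\Theta$ is at most $3(2K^3)^n\varphi(Au+a)$. Here $\varphi$ is the Gaussian density of $(v-\bar v)/R$, whose standard deviation is at least $1/K$. By Fubini's theorem,

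$$\mathbb E\,\mathcal N_{n'}\le27(2K^3)^n\int_{U'}\det Q(w)\,\varphi(Au+a)\,dw.$$

Order singular values decreasingly. Interlacing gives $\sigma_{i+2n}(D\Theta)\le\sigma_i(A)+\epsilon_0$. Hence, on $U'$,

$$\det Q\le\Big(\frac{3\theta}{\epsilon_0}\Big)^{n'}\prod_i\big(\sigma_i(D\Theta)+\epsilon_0\big)\le(K^7\theta)^{n'}K^{O(n)}\prod_{i\le d}\big(\sigma_i(A)+2\epsilon_0\big).$$

In the singular coordinates of $A$,

$$\int_{\|u\|\le2K^3}\varphi(Au+a)\,du\le\prod_{i\le d}\min\{1/\sigma_i(A),\,2K^4\}.$$

The two products over $i\le d$ multiply to at most $(1+4K^{-2})^d\le3$. Integrating over $y_2$ costs another factor $K^{O(n)}$. ∎

## B Proof of Theorem 5.1

The tree has $T^J$ leaves, and each set $\mathcal P$ has at most $2T^J$ points. Each leaf takes at most $P\eta^{-2}$ gradient steps, by the descent lemma. This gives the stated number of convex problems. It remains to prove correctness.

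### B.1 A reference experiment

In the *reference experiment*, $(v_0,b^0)$ has the law in Assumption 3.2, and $v_t-v_0$ is an independent Brownian motion with variance rate $\kappa^2$. Algorithm 1 runs unchanged from the root. The leaf $\nu_J$ is then chosen uniformly and independently.

Let $\omega$ be the parameter drawn by this leaf, and let $\tilde v=v_{\hat t_1}$. If the leaf is not called, draw $\omega$ uniformly from the last box chosen on the path to it.

Let $\mathcal F_j$ record the choice of leaf and the run up to the call of $\nu_j$, including its input $(z_j,\mathcal B_j)$. Each partition is fixed before one of its congruent boxes is chosen. Therefore, given $\mathcal F_j$,

$$\omega\sim\text{Uniform}(\mathcal B_j)\quad\text{and}\quad\tilde v\sim N(v_{t_j},\varsigma_j^2I)\quad\text{are independent,}\tag{6}$$

where $\varsigma_j^2=\kappa^2(\hat t_1-t_j)$. Except with probability $J/T$, no $\nu_j$ is a first child, and then

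$$\varsigma_j\ge\kappa T^{-(j+1)/2}\quad\text{for all }j.\tag{7}$$

**Lemma B.1.** *Consider the joint law of $\omega$, $v_{\hat t_1}$ and the run up to the return of $\nu_J$. Its versions under Algorithm 2 and under the reference experiment are within total variation distance $3q$.*

*Proof.* The reference experiment can be sampled by drawing the leaf, $\omega$ and the aim $\tilde v=v_0+g$ first. One then uses the boxes containing $\omega$ and a Brownian bridge to the aim. Algorithm 2 differs from this in two ways.

First, its pair $(v_0,b^0)$ is a uniform point minus an independent shift. This costs at most $(d\kappa/2+2m\kappa)/\sigma\le2q$.

Second, when $\nu_j$ is called, the aim moves by a vector $\Delta_j$ determined by $(\mathcal F_j,\omega)$. In the reference experiment, for each choice of leaf,

$$\mathbb E\|\Delta_j\|\le2mLT^{-2}R_0T^{-(j-1)/2}.$$

By (6), this move changes the law by at most $\mathbb E\min\{1,\|\Delta_j\|/\varsigma_j\}$. By (7), that is at most $P/T$. Between these moves the two experiments apply the same Markov kernel. The costs therefore add, to at most $q$. ∎

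We work in the reference experiment until the end of Section B.4.

### B.2 Confinement and feasibility

Call a node *unstable* if it is called and either skips a child or, being a leaf, reaches distance $R_J/2$. The *final state* is a 0-state at $(\hat z,\omega,\hat t_0)$.

**Lemma B.2.** *Each $\nu_j$ is unstable with probability at most $2q$. The probability that $\nu_J$ is called and the final state has $s_0\ge\kappa T^{-J}$ is at most $q$.*

*Proof.* Define the gain of a called node by

$$G_\nu=E(z;\omega_{\mathcal B},t_0)-\min_{z'\in\mathcal P}E(z';\omega_{\mathcal B},t_1),$$

where $\mathcal P$ is its output. All quantities attached to uncalled nodes are zero. Let $S_j$ be the sum of $\mathbb EG_\nu$ over level $j$.

**The root.** Let $V=\sup_t\|v_t\|$. Doob's inequality gives $\mathbb EV^2\le d$. By (2), $\Psi(0)\le L$, and $\Psi\ge-L-1$ everywhere. If $\|z\|>D+1$, then $\|x(z)\|>D$, so $\tau(x(z))\ge1/2$ and $\Psi(z)\ge\beta/2-L-1$. Therefore

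$$S_0\le2L+1+(D+1)\mathbb EV+\mathbb E[VR_0-\beta/2]_+\le\Gamma-1.$$

The root is unstable only if $VR_0\ge\beta/4$, which has probability at most $q$.

**Gains add up.** For an internal node at level $j$, let $\mathcal E_i$ be the minimum of $E(\cdot;\omega_{\mathcal B'},t^{(i)})$ over $\mathcal P$ after step $i$. Let $z'$ be the point selected in step $i$. Since $\Psi$ is non-increasing in time,

$$\mathcal E_{i-1}-\mathcal E_i\ge\langle v_{t^{(i)}}-v_{t^{(i-1)}},z'\rangle,$$

and the right side has conditional mean zero. If child $i$ is called, then $\mathcal E_{i-1}-\mathcal E_i$ is also at least that child's gain. By Lemma A.1(d), $G_\nu\ge\mathcal E_0-\mathcal E_T-\zeta T^{-j}$. Thus $S_{j+1}\le S_j+\zeta$, and so

$$S_j+\zeta\le\Gamma\quad\text{for all }j\le J.\tag{8}$$

**Instability produces gain.** Consider a node at level $j\ge1$, with input $z$, that is child $i<T$ of its parent. Suppose it is unstable. Let $t^*$ be the time of its first skip, or $t^*=t_1$ for a leaf. At this stopping time it holds a point $z^*$ with $\|z^*-z\|\ge R_j/2$. By Lemma A.1(d),

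$$E(z^*;\omega_{\mathcal B},t^*)\le\Psi(z;\omega_{\mathcal B},t_0)-\langle v_{t^*},z\rangle+\zeta T^{-j}.$$

Both $z$ and $z^*$ are available to the parent at time $t^+=t_1+T^{-j}$. The parent's minima therefore satisfy

$$\mathcal E_{i-1}-\mathcal E_{i+1}\ge\langle v_{t^+}-v_{t_0},z\rangle+\mathbf 1_{\rm unstable}\Big([\langle v_{t^+}-v_{t^*},z^*-z\rangle]_+-\zeta T^{-j}\Big).$$

This inequality also holds if the child is stable or skipped, with $z$ the point selected for it.

The first term has mean zero. Given the past at $t^*$, the second inner product is a centered Gaussian with standard deviation at least $\kappa R_0T^{-j}/2$. Hence

$$\mathbb E[\mathcal E_{i-1}-\mathcal E_{i+1}]\ge\Pr(\text{unstable})\,\kappa R_0T^{-j}/6.$$

Sum over $i<T$ and over all parents. Since $\mathbb E\mathcal E_i$ is non-increasing in $i$, the left sides total at most $2(S_{j-1}+\zeta)\le2\Gamma$. A uniformly random node at level $j$ is thus unstable with probability at most $12\Gamma/(\kappa R_0)+1/T\le2q$.

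**Infeasibility produces gain.** Suppose a leaf ends at a state with $s_0\ge\kappa T^{-J}$. By (2), advancing the time from $t_0$ to $t_1$ lowers $\Phi$ at its proximal point by $(\beta-c_0)\kappa T^{-J}$. Gradient descent does not increase its objective. So, by Lemma A.1(d),

$$\mathbb EG_\nu\ge\tfrac12\beta\kappa T^{-J}\Pr(\nu\text{ is called and }s_0\ge\kappa T^{-J})-\zeta T^{-J}.$$

By (8), the average of these probabilities over the leaves is at most $2\Gamma/(\beta\kappa)\le q$. ∎

Let $\Omega$ be the event that no $\nu_j$ is unstable, that (7) holds, and that $\|\tilde v-v_{t_j}\|\le R_j$ for all $j$. Lemma B.2 and Markov's inequality give $\Pr(\Omega^c)\le(3J+4)q$. On $\Omega$, the final state satisfies

$$\|\nabla_x\mathcal L(x,y)-\tilde v\|\le\eta,\qquad\|x-x_j\|\le2R_j\quad\text{for all }j.\tag{9}$$

### B.3 Halving the degeneracy

With $C$ from Lemma A.2, set

$$\ell=8C+37,\qquad\Lambda=2\ell+130,\qquad\theta=T^{-\ell},\qquad K=T^4.$$

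Let $(\lambda^{(j)},s^{(j)})$ be the central state of $\nu_j$. For a 0-state, let $A=\{k:s_k=0\}$, which is nonempty. Put $k_0=\min A$ and $g_A=(h_k-h_{k_0})_{k\in A\setminus\{k_0\}}$.

Call an index $k$ *$j$-marginal* if $\lambda_k\le\theta\lambda_k^{(j)}$ and $s_k\le\theta s_k^{(j)}$. The *$j$-defect* of the state is the larger of two counts:

- the number of $j$-marginal indices;
- the number of singular values of $\nabla g_A(x)$ that are at most $\theta R_j$.

**Lemma B.3.** *Let $j'=j+\Lambda\le j_*$, and let $n\ge0$ be an integer. With probability at most $1/T$, the event $\Omega$ holds and the final state has $j$-defect at most $n$ but $j'$-defect greater than $n/2$.*

*Proof.* Condition on $\mathcal F_{j'}$, assume (7), and put $n'=\lfloor n/2\rfloor+1$.

**Few active sets are possible.** Take two 0-states in the region of $\nu_{j'}$, with active sets $A$ and $A'$. Suppose each has at most $n$ indices that are $j$-marginal. For $k\in A\setminus A'$ we have $s_k=0$ and $\lambda_k'=0$. By Lemma A.1(c),

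$$\lambda_ks_k'\le M^2\mu_{j'}\le\theta^2\lambda_k^{(j)}s_k^{(j)}.$$

So $k$ is $j$-marginal for one of the two states, and $|A\triangle A'|\le2n$. The final active set therefore lies in a family of at most $(m+2)^{2n}$ sets that is determined by $\mathcal F_{j'}$.

**Small singular values.** Fix $A$ in this family, and put $R=2R_{j'}$. By (9), $\|\nabla g_A(x)-\nabla g_A(x_{j'})\|\le PR$. Also $K^{15}R+PR\le\theta R_j$. We may thus discard $A$ unless at most $n$ singular values of $\nabla g_A(x_{j'})$ are at most $K^{15}R$.

Condition further on $a_{k_0}$ and $(c_k)_{k\notin A}$, and let

$$\phi=F+\beta h_{k_0}+\textstyle\sum_{k\notin A}c_k(h_k-h_{k_0}).$$

A final state with active set $A$ satisfies

$$\nabla_x\mathcal L=\nabla\phi+\nabla g_A^\top y_{A\setminus\{k_0\}},\qquad g_A(x)=\big(a_k(\hat t_0)-a_{k_0}(\hat t_0)\big)_{k\in A\setminus\{k_0\}}.$$

Apply Lemma A.2 with $\bar x=x_{j'}$, $\bar v=v_{t_{j'}}$ and $\varrho=R_J$. Its hypotheses on the distribution follow from (6), (7) and Lemma A.1(a,b). By (9), the final state gives a point of $Z_0$. The probability that it has $n'$ singular values at most $\theta R_{j'}$ is at most

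$$\mathbb E\,\mathcal N_{n'}\le K^{C(n+1)}(K^7\theta)^{n'}.\tag{10}$$

**Marginal indices.** The set $Z_0$ does not depend on $(a_k)_{k\notin A}$ or $(c_k)_{k\in A}$. Fix all the other variables, and fix one ball of the cover of $Z_0$. This determines $x$ and $y_A$ up to $P\varrho$. We have

$$\lambda_k=y_k-c_k\ \ (k\in A),\qquad s_k=a_k(\hat t_0)-a_{k_0}(\hat t_0)+h_{k_0}(x)-h_k(x)\ \ (k\notin A).$$

So an index $k\in A$ is $j'$-marginal only if $c_k$ lies in a fixed interval of length $2\theta\lambda_k^{(j')}$. An index $k\notin A$ is $j'$-marginal only if $a_k$ lies in a fixed interval of length $2\theta s_k^{(j')}$.

These events are independent, and by Lemma A.1(b) each has probability at most $2T^3\theta$. The probability of $n'$ marginal indices is thus at most $\mathbb E\,\mathcal N_0\,(2(m+1)T^3\theta)^{n'}$. This is again at most the right side of (10).

Finally, sum over $A$ and use $n+1\le2n'$. The total is at most

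$$2(m+2)^{2n}K^{C(n+1)}(K^7\theta)^{n'}\le(K^{2C+9}\theta)^{n'}\le1/T.\qquad∎$$

### B.4 Completing the proof

The 0-defect is at most $m+1$. Apply Lemma B.3 $j_*/\Lambda$ times. Outside a further event of probability at most $q$, the final state has $j_*$-defect zero. By Lemma A.1(a), it then satisfies

$$\lambda_k\ge\delta\ \ (k\in A),\qquad s_k\ge\delta\ \ (k\notin A),\qquad\sigma_{\min}(\nabla g_A(x))\ge\delta.\tag{11}$$

Since $\delta\ge\kappa T^{-J}$, Lemma B.2 gives $0\in A$ outside another event of probability at most $q$.

**The envelope is smooth on the last ball.** Note that $R_J\le\delta^3$. Let $(x',y',\lambda',s')$ be a 0-state at $(z',\omega,\hat t_0)$ with $z'\in B(z_J,R_J)$. Then $\|x'-x\|\le4R_J$. For $k\notin A$, it follows that $s_k'\ge\delta/2$ and $y_k'=c_k=y_k$.

Subtracting the gradient equations in (3) and using (11) gives $\|y'-y\|\le PR_J/\delta\le P\delta^2$. So the active set is $A$ throughout the ball, and (11) holds there with $\delta/2$ in place of $\delta$.

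By the implicit function theorem, $\Psi$ is $C^2$ on the ball, with

$$\nabla^2\Psi=2\rho I-4\rho^2\,\Pi(\Pi H\Pi+2\rho I)^{-1}\Pi.\tag{12}$$

Here $H=\nabla_x^2\mathcal L$, and $\Pi$ is the orthogonal projector onto $\ker\nabla g_A$. Both vary by at most $P\delta^2$ on the ball. Thus $\nabla^2\Psi$ stays within $\gamma$ of $H_0=\nabla^2\Psi(z_J)$.

**The envelope is strongly convex there.** Condition on $(\mathcal F_J,\omega)$. Suppose $\nabla^2\Psi$ is within $\gamma$ of $H_0$ on the ball, and $H_0$ has a unit eigenvector $e$ with eigenvalue $\gamma_0<2\gamma$. This property does not depend on $\tilde v$.

For the iterates $z^i$ of the leaf, put $\xi_i=\langle e,z^i-z_J\rangle$ and $r_i=\langle e,\nabla\Psi(z^i)-\tilde v\rangle$. Then

$$|r_i-r_0-\gamma_0\xi_i|\le\gamma R_J,\qquad\xi_{i+1}=\xi_i-r_i/(2\rho).$$

If $r_0>4\gamma R_J$, induction gives $\xi_i\le0$ and $r_i>\gamma R_J>2\eta$ for all $i$. The gradient test is never passed, so the leaf is unstable. The case $r_0<-4\gamma R_J$ is symmetric.

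By (6), $r_0$ is Gaussian with standard deviation $\kappa T^{-J/2}$. So $|r_0|\le4\gamma R_J$ has probability at most $4\gamma R_0/\kappa=q$. Outside a further event of probability at most $q$, we conclude that $\nabla^2\Psi\succeq\gamma I$ on the ball.

**Removing the auxiliary perturbation.** By Lemma B.1, all these properties hold for Algorithm 2 with probability at least $1-(3J+10)q\ge1-p$. In that algorithm,

$$\tilde v=v+\textstyle\sum_kc_k\nabla h_k(x_J),\qquad b_k=a_k(\hat t_0)-a_0.$$

Step 4 applies the map $z\mapsto z-r(z)/(2\rho)$, where

$$r(z)=\nabla\Psi(z)-v-\textstyle\sum_kc_k\nabla h_k(x(z)).$$

The last sum is $2mLT^{-2}$-Lipschitz, so the map contracts by the factor $1-\gamma/(4\rho)$ on the ball. By (9), $\|r(\hat z)\|\le\eta+2mLT^{-2}R_J\le\gamma R_J/8$. The map therefore preserves $B(\hat z,R_J/4)$, and its iterates converge linearly to a zero $z^*$ of $r$.

Let $(x^*,y^*,\lambda^*,s^*)$ be the 0-state at $z^*$. Since $y^*=\lambda^*+c$, the equation $r(z^*)=0$ reads

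$$\nabla F(x^*)-v+\textstyle\sum_{k\ge1}\lambda_k^*\nabla h_k(x^*)=0.$$

Since $0\in A$, we have $s_k^*=b_k-h_k(x^*)$. So $x^*$ and $(\lambda_k^*)_{k\ge1}$ form a KKT pair of (1), with $\|\lambda^*\|_1\le\beta$. Conditions (i) and (ii) of Definition 3.3 hold with $\delta/2$.

By (12), an eigenvalue $\gamma'$ of $H$ restricted to $\ker\nabla g_A$ gives the eigenvalue $2\rho\gamma'/(\gamma'+2\rho)$ of $\nabla^2\Psi$. Hence $\gamma'\ge\gamma$. Replacing $y^*$ by $\lambda^*$ changes $H$ by at most $mLT^{-2}\le\gamma/2$, which proves (iii). ∎

## C Proof of Corollary 5.2

**Inexact computation.** Suppose the central multipliers and slacks are known within a factor 2. Suppose $\Psi$, $\nabla\Psi$ and $\nabla h_k(x_j)$ are known within $\eta^2$. Let each error depend only on the query and on fresh randomness, so that (6) is unaffected. Use the threshold $\eta/2$ in the gradient test. The proof then changes as follows.

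- The side lengths in Lemma A.1(b) change by a factor of at most 2, which the stated bounds absorb.
- Each selection from $\mathcal P$ loses at most $2\eta^2$ in Lemma B.2. The term $\zeta T^{-j}$ absorbs these losses.
- Each full gradient step still decreases its objective by at least $\eta^2/P$, and (9) still holds.
- The margin $r_i>2\eta$ preserves the sign argument in Section B.4.
- The bounds on $\Delta_j$ and $r(\hat z)$ change by $O(\eta^2)$.

These accuracies can be reached by gradient methods. In (4), the inner problem is strongly convex with condition number at most 3, and its value is concave in $y$ with a $P$-Lipschitz gradient. For $\mu>0$, the maximizer lies in $\{\lambda\ge\mu/P\}$. There the barrier is smooth and strongly concave, with constants polynomial in $N/\mu$. For $\mu=0$, the squared error in $x$ is at most $2/\rho$ times the dual gap.

Projected gradient ascent with inexact gradients thus reaches accuracy $N^{-O(\log2m)}$ in $N^{O(\log2m)}$ steps. In case (b), Chebyshev's inequality shows that batches of size $N^{O(\log2m)}$ make all estimates accurate enough with probability $1-p$. For the analysis, replace any inaccurate estimate by the exact value. This changes the run with probability at most $p$.

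**Final accuracy.** Run Step 4, with errors $N^{-O(\log2m)}$, until $\|z-z^*\|\le\delta^{10}$. The slacks then identify the active constraints $A$ of (1). Least squares gives a pair $u_0=(x,\lambda_A)$ within $\delta^3$ of $u^*=(x^*,\lambda_A^*)$. Consider

$$\Xi(x,\lambda_A)=\Big(\nabla F(x)-v+\textstyle\sum_{k\in A}\lambda_k\nabla h_k(x),\ \ h_A(x)-b_A\Big).$$

Its Jacobian is $P$-Lipschitz near $u^*$. By nondegeneracy, $\|D\Xi(u^*)^{-1}\|\le P\delta^{-2}$. Finite differences give a matrix $\hat Q$ within $\delta^3$ of $D\Xi(u^*)$. Then $u\mapsto u-\hat Q^{-1}\Xi(u)$ contracts by a factor $1/4$ on $B(u^*,\delta^3)$.

Apply this map $I=\lceil\log_2(1/\epsilon)\rceil$ times, estimating $\Xi$ in step $i$ within $\delta^62^{-i}$. By induction, $\|u_i-u^*\|\le\delta^32^{-i}$. With exact evaluations this proves (a).

For (b), a batch of size $P\delta^{-12}4^i2^{I-i}$ makes step $i$ fail with probability at most $p2^{i-I-1}$. These batch sizes sum to $N^{O(\log2m)}\epsilon^{-2}$. The total failure probability is at most $3p$, and running the method with $p/3$ in place of $p$ completes the proof. ∎
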